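# The noisy dynamic pitchfork at any ratio of noise to sweep rate: delay, density and last zero

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pitchfork normal form, with additive white noise of level $\epsilon$, is swept through its critical point at a constant rate $\mu$. The cubic term is retained, and $\epsilon^2/\mu$ is fixed but arbitrary. The delay is measured by the area between the squared amplitude and its static value. In the limit where the sweep begins and ends far from the critical point, the generating function of the delay is an explicit product of powers times a ratio of Barnes double gamma functions. The bias left by the initial condition is also found in closed form. For a sweep started in the distant past, the density at a given time and the law of the last zero are expressed through limits of explicit multiple integrals, which converge exponentially fast. The results on the delay and on the density of the squared amplitude hold for the rotationally symmetric normal form in any dimension.

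## 1. Introduction

Three effects compete when a system is driven through a symmetry-breaking bifurcation: the sweep, the noise and the nonlinearity. Calculations usually give up one of them. For weak noise, the nonlinear term is dropped while the branch is being chosen. For strong noise, the parameter is held fixed while the rate of hopping between branches is calculated. We show that, for the normal form, the main quantities of interest can be found without either approximation.

Section 2 fixes the notation and establishes the identity on which the rest depends. Section 3 uses it to calculate the statistics of the delay. Section 4 deals with the density, the memory of the initial condition and the last zero. The longer estimates are collected in three appendices.

### 1.1 Dynamic bifurcations

We study the stochastic differential equation (SDE)

$$d\mathbf X_t=(g\mathbf X_t-|\mathbf X_t|^2\mathbf X_t)\,dt+\epsilon\,d\mathbf W_t,\qquad g=\mu t,\qquad \mathbf X_t\in\mathbb R^d. \tag{1}$$

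The case $d=1$ is the pitchfork. The case $d=2$ covers the Hopf normal form, whose rotation terms do not affect $|\mathbf X_t|$. We use the variables

$$\tau=\frac g\epsilon,\qquad \mathbf Z_\tau=\frac{|\mathbf X_t|^2}{\epsilon},\qquad \kappa=\frac{\mu}{2\epsilon^2},\qquad a=\frac d2. \tag{2}$$

The linearized equation predicts that paths leave the origin near $g=\sqrt{2\mu|\log\epsilon|}$ [2–4]. Kuske [5] approximated the density of the nonlinear equation. Berglund and Gentz [6] proved concentration estimates for its paths when $\epsilon\ll\sqrt\mu$.

Jansons and Lythe [1] proposed dating the bifurcation by the last zero of $\mathbf X$. They found its law for the linearized equation, appropriate to large $\kappa$, and an approximation based on Kramers' rate, appropriate to small $\kappa$. Between these limits they interpolated by adding two rates.

The following results hold for every fixed $\kappa>0$.

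- Theorem 1 gives the generating function of the delay, and hence all its cumulants, in the limit of a long sweep.
- Theorem 2 gives the density of $\mathbf Z_\tau$ for a sweep started in the distant past. For $d=1$ it also gives the rate that was approximated in [1], and so the law of the last zero.
- Theorem 3 gives, for $d=1$, the asymptotic bias in the choice of branch due to the initial condition, including the constant factor.

A sweep from $g=-1$ to $g=1$, with $\epsilon,\mu\to0$ and $\epsilon^2/\mu$ fixed, is an instance of the limit considered.

### 1.2 Duality and solvable sweeps

A few nonlinear sweeps are known to have special structure. The noisy saddle-node is the diffusion that characterizes the Tracy–Widom laws [7]. Certain many-body Landau–Zener models have explicit transition probabilities [8].

The backward equation of $\mathbf Z$ is a case of the quantum fourth Painlevé equation. Nagoya [9] found polynomial solutions of that equation, which we use in Section 3.3. Integral transforms are known to realize its symmetries [10]. One of our two kernels is of a type familiar for the time-independent biconfluent Heun equation [11]. The other expresses the Laplace duality of logistic branching diffusions [12,13]. The simplest case of Lemma 1 is Jarzynski's equality [14].

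What we add is the identification of the solutions that belong to the stochastic problem, their asymptotics at both ends of the sweep, and the convergence of the infinitely iterated transforms. We know of no earlier formulas of this kind for (1) at general $\kappa$.

## 2. Stochastic calculus

Bold letters denote random variables, $\langle\cdot\rangle$ a mean and $\mathcal P$ a probability. Positive constants $C,\gamma,\delta$ may change from line to line. They can be chosen locally uniformly in the parameters.

By Itô's formula, $\mathbf Z$ satisfies

$$d\mathbf Z_\tau=\kappa^{-1}(a+\tau\mathbf Z_\tau-\mathbf Z_\tau^2)\,d\tau+(2\mathbf Z_\tau/\kappa)^{1/2}\,d\mathbf W_\tau \tag{3}$$

with a new, scalar, Wiener process. We allow any $a>0$. The solution is non-negative and pathwise unique, and solutions driven by the same noise remain ordered [15, Ch. IX]. The generator is $\kappa^{-1}L_{a,\tau}$, where

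$$L_{a,\tau}=z\,\partial_z^2+(a+\tau z-z^2)\,\partial_z .$$

If the parameter is frozen at $\tau$, the diffusion is reversible with respect to

$$\omega_{a,\tau}(z)=z^{a-1}e^{\tau z-z^2/2}.$$

For continuous $h$ of at most exponential growth, let

$$P^{a,c}_{\tau,T}h(z)=\Big\langle \exp\Big(-\frac c\kappa\int_\tau^T\mathbf Z_s\,ds\Big)h(\mathbf Z_T)\ \Big|\ \mathbf Z_\tau=z\Big\rangle .$$

We omit $a$ when it is not being varied. Three elementary estimates will be needed.

First, for $\lambda>0$ and real $c$, the term $-z^2$ gives $(L_{a,\tau}-cz)e^{\lambda z}\le Ce^{\lambda z}$ on bounded time intervals. On such intervals, therefore,

$$P^c_{\tau,T}e^{\lambda z}\le Ce^{\lambda z}. \tag{4}$$

As $\lambda$ and $c$ are arbitrary, (4) supplies the uniform integrability needed to take means in Itô's formula for functions of exponential growth. It also shows that $P^c_{\tau,T}h(z)$ is entire in $c$ and continuous in $(z,c,\kappa)$.

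Second, for $\tau\le0$ we have $L_{a,\tau}e^{\lambda z}\le C-\frac12\lambda z^2e^{\lambda z}$. By Jensen's inequality, $y=\langle e^{\lambda\mathbf Z_\tau}\rangle$ satisfies $\kappa y'\le C-y(\log y)^2/2\lambda$. Since $\int^\infty dy/(y\log^2y)$ is finite, a process started at time $\tau_0$ obeys

$$\langle e^{\lambda \mathbf Z_\tau}\rangle\le C,\qquad \tau_0+1\le\tau\le0, \tag{5}$$

whatever its initial value.

Third, two solutions driven by the same noise satisfy

$$\langle|\mathbf Z_T-\mathbf Z'_T|\rangle\le e^{(T^2-\tau^2)/2\kappa}\langle|\mathbf Z_\tau-\mathbf Z'_\tau|\rangle . \tag{6}$$

By (5) and (6), the law of $\mathbf Z_\tau$ converges in the Wasserstein distance as $\tau_0\to-\infty$, uniformly over initial laws. We say that the limiting process is *started in the distant past*.

We also need Kummer's function [16, Ch. 13],

$$F_c(x)={}_1F_1(c;a;-x)=e^{-x}\sum_{i\ge0}\frac{(a-c)_i}{(a)_i}\frac{x^i}{i!},\qquad xF_c''+(a+x)F_c'+cF_c=0. \tag{7}$$

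For real $c<a$ it is positive on $[0,\infty)$, and it has the differentiable expansion

$$F_c(x)=\frac{\Gamma(a)}{\Gamma(a-c)}\,x^{-c}\big(1+O(1/x)\big),\qquad x\to\infty. \tag{8}$$

Define two transforms:

$$K^c_\tau h(y)=\int_0^\infty F_c(yz)\,\omega_{a,\tau}(z)h(z)\,dz,\qquad \Lambda^a_\tau h(y)=\int_0^\infty e^{-yz}\,\omega_{a,\tau}(z)h(z)\,dz .$$

**Lemma 1.** *For $\tau<T$, on continuous functions of at most exponential growth,*

$$K^c_\tau\,P^{a,c-\kappa}_{\tau,T}=P^{a,c}_{\tau,T}\,K^c_T\qquad(c<a), \tag{9}$$

$$\Lambda^a_\tau\,P^{a,c-\kappa}_{\tau,T}=P^{c,a}_{\tau,T}\,\Lambda^a_T\qquad(c>0). \tag{10}$$

*Proof.* With $x=yz$, direct calculation and (7) give

$$(L_{a,\tau}-cz)F_c(yz)=(\tau-y-z)\,xF_c'(x)-c(y+z)F_c(x),$$

$$(L_{a,\tau}-cz)e^{-yz}=\big((y+z-\tau)x-ay-cz\big)e^{-x}.$$

Thus, for either kernel $k$, applying $L_{a,\tau}-cz$ to $k(yz)$ in the variable $z$ has the same effect as applying $L_{a',\tau}-c'y$ in the variable $y$. Here $(a',c')=(a,c)$ for the first kernel and $(a',c')=(c,a)$ for the second. Write $K_\tau$ for the corresponding transform.

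Let $S_\tau$ and $S'_\tau$ be the analogues of $P^{a,c}$ and $P^{a',c'}$ over a time $\Delta$, with the parameter frozen at $\tau$. Let $\mathbf Z$ and $\mathbf Z'$ be the two frozen diffusions, independent and started at $z$ and $y$. The function

$$s\mapsto\Big\langle k(\mathbf Z_s\mathbf Z'_{\Delta-s})\exp\Big(-\frac c\kappa\int_0^s\mathbf Z-\frac{c'}\kappa\int_0^{\Delta-s}\mathbf Z'\Big)\Big\rangle$$

has zero derivative. This is the usual duality argument [17, §4.4]. Hence $S_\tau$ and $S_\tau'$ have the same effect on $k(yz)$. Since $S_\tau$ is symmetric with respect to $\omega_{a,\tau}$, we obtain $K_\tau S_\tau=S'_\tau K_\tau$.

Now $\omega_{a,\tau+\Delta}=e^{\Delta z}\omega_{a,\tau}$. Writing $e^{\Delta z}$ also for the operator of multiplication by that function, we have

$$K_\tau\,(S_\tau e^{\Delta z})=S'_\tau\,K_{\tau+\Delta}.$$

Iterate this identity from $\tau$ to $T$ and let $\Delta\to0$. The diffusions with piecewise frozen parameter converge in law to solutions of (3), by tightness and uniqueness. The factors $e^{\Delta z}$ accumulate to $\exp\int\mathbf Z$, which changes $c$ to $c-\kappa$.

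To justify passing to the limit in the means, apply Itô's formula to $e^{(\lambda+s)z}$ for $0\le s\le\Delta$. This gives $S_\tau e^{(\lambda+\Delta)z}\le e^{C\Delta}e^{\lambda z}$ for every real $c$ and $\lambda>0$. So (4) holds for the products uniformly in $\Delta$, which provides uniform integrability and domination. ∎

## 3. The delay

Let the sweep run from $\tau_0<0$ to $\tau_1>0$, with $\mathbf Z_{\tau_0}=z_0$. We measure the delay by

$$\mathbf D=2\int_{t_0}^{t_1}\big(g_+-|\mathbf X_t|^2\big)\,dt=\frac1\kappa\int_{\tau_0}^{\tau_1}(\tau_+-\mathbf Z_\tau)\,d\tau,$$

where $g_+=\max(g,0)$. No threshold has to be chosen. A path that stays at zero until $g=\hat g$ and then follows the stable branch has $\mathbf D=\hat g^2/\mu$. The work done by the sweep, in units of the temperature $\epsilon^2/2$, is $\kappa\mathbf D-\tau_1^2/2$.

Let $\Gamma_2$ be Barnes' double gamma function with periods $1$ and $\kappa$ [18]. It is analytic and non-zero for $\operatorname{Re}x>0$, depends continuously on $\kappa$, and satisfies

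$$\frac{\Gamma_2(x)}{\Gamma_2(x+\kappa)}=\frac{\Gamma(x)}{\sqrt{2\pi}},\qquad \frac{\Gamma_2(x)}{\Gamma_2(x+1)}=\frac{\kappa^{x/\kappa-1/2}\,\Gamma(x/\kappa)}{\sqrt{2\pi}}, \tag{11}$$

$$(\log\Gamma_2)'''(x)=-2\sum_{j,l\ge0}(x+j+l\kappa)^{-3}.$$

**Theorem 1.** *Let $a>0$, $\kappa>0$ and $\operatorname{Re}c<a$. As $\tau_0\to-\infty$ and $\tau_1\to+\infty$,*

$$\langle e^{c\mathbf D}\rangle=\Big(1+\frac{z_0}{|\tau_0|}\Big)^{-c}\,|\tau_0|^{-ac/\kappa}\;\tau_1^{\,c(c+1+\kappa-a)/\kappa}\;\frac{\Gamma_2(a-c)}{\Gamma_2(a)}\,\big(1+o(1)\big). \tag{12}$$

*The error is uniform in $z_0\ge0$ and locally uniform in $(c,\kappa)$.*

Because the convergence holds for complex $c$, we may differentiate the logarithm at $c=0$. Up to terms that tend to zero, the mean and variance are

$$\langle\mathbf D\rangle=\frac{1+\kappa-a}{\kappa}\log\tau_1-\frac a\kappa\log|\tau_0|-\log\Big(1+\frac{z_0}{|\tau_0|}\Big)-(\log\Gamma_2)'(a),$$

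$$\langle\mathbf D^2\rangle-\langle\mathbf D\rangle^2=\frac2\kappa\log\tau_1+(\log\Gamma_2)''(a).$$

The logarithm in the variance comes from fluctuations about the stable branch. Every higher cumulant converges, and the limit for order $k\ge3$ is

$$(k-1)!\sum_{j,l\ge0}(a+j+l\kappa)^{-k}. \tag{13}$$

Each term of (13) is the cumulant of an exponential random variable with rate $a+j+l\kappa$.

For large $\kappa$, the ratio of double gamma functions is asymptotic to $(\kappa/2\pi)^{c/2}\Gamma(a-c)/\Gamma(a)$. Formally, (12) then reduces to the linear theory, in which $e^{-\mathbf D}$ has a gamma distribution. This is only a consistency check, since we do not claim uniformity as $\kappa\to\infty$.

### 3.1 The two ends of the sweep

Put

$$q(c)=\frac{c(a-1-\kappa-c)}{\kappa},\qquad N_c(T)=e^{cT^2/2\kappa}\,T^{q(c)},\qquad M_c(\tau,z)=|\tau|^{ac/\kappa}\Big(1+\frac z{|\tau|}\Big)^c .$$

For functions $h_T$ and a constant $J$, write $h_T\Rightarrow J$ if

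$$\sup_{z\ge0}e^{-|z-T|/2}\,|h_T(z)-J|\to0\qquad\text{as }T\to\infty .$$

The next two lemmas are proved in Appendices 1 and 2.

**Lemma 2.** *For $\operatorname{Re}c<a$, the limit*

$$G_c(\tau,z)=\lim_{T\to\infty}N_c(T)\,P^c_{\tau,T}1(z)$$

*exists, with error $o(1)e^z$ locally uniformly in $(c,\kappa,\tau)$. For real $c<a$:*

*(i) if $h_T\Rightarrow J$, then $N_c(T)P^c_{\tau,T}h_T\to JG_c(\tau,\cdot)$;*

*(ii) $G_c>0$, and $G_c(\tau,z)/N_c(\tau)\to1$ as $\tau\to\infty$, uniformly for bounded $z-\tau$.*

*Moreover, $\mathbf Z_T-T$ is tight as $T\to\infty$.*

**Lemma 3.** *Let $c$ be complex and let $h$ be continuous with $|h|\le e^z$. For $\tau\le-C$ we have $|M_c(\tau,z)P^c_{\tau,0}h(z)|\le C$, with $C$ independent of $h$ and $z$. As $\tau\to-\infty$, $M_cP^c_{\tau,0}h$ converges to a constant, uniformly in $z$. The convergence is locally uniform in $(c,\kappa)$, also when $h$ depends continuously on these parameters.*

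Split the sweep at $\tau=0$. The two lemmas show that

$$\Phi(c)=\lim M_c(\tau_0,z_0)\,N_c(\tau_1)\,P^c_{\tau_0,\tau_1}1(z_0)$$

exists, with the uniformity stated in Theorem 1. Thus $\Phi$ is analytic in $c$ and continuous in $(c,\kappa)$. Also

$$M_c(\tau,z)\,G_c(\tau,z)\to\Phi(c)\qquad\text{as }\tau\to-\infty,\ \text{uniformly in }z. \tag{14}$$

Since $\langle e^{c\mathbf D}\rangle=e^{c\tau_1^2/2\kappa}P^c_{\tau_0,\tau_1}1(z_0)$, it remains to prove that

$$\Phi(c)=\Gamma_2(a-c)/\Gamma_2(a). \tag{15}$$

### 3.2 Steps of length $\kappa$

Let $c<a$ be real. We have $N_c(T)/N_{c-\kappa}(T)=e^{T^2/2}T^{a-1-2c}$. Applying (9) to the constant function therefore gives

$$K^c_\tau\big[N_{c-\kappa}(T)P^{c-\kappa}_{\tau,T}1\big]=N_c(T)\,P^c_{\tau,T}h_T,$$

where

$$h_T(y)=T^{2c}\int_0^\infty F_c(yz)\,(z/T)^{a-1}e^{-(z-T)^2/2}\,dz .$$

By (8), $h_T(y)\to\sqrt{2\pi}\,\Gamma(a)/\Gamma(a-c)$ uniformly for $|y-T|\le\sqrt T$. For all $y$, $h_T(y)$ is bounded by a constant times a fixed power of $T(1+y)$. So the convergence holds in the sense $\Rightarrow$, and Lemma 2 yields

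$$G_c(\tau,\cdot)=\frac{\Gamma(a-c)}{\sqrt{2\pi}\,\Gamma(a)}\,K^c_\tau\,G_{c-\kappa}(\tau,\cdot). \tag{16}$$

Evaluate (16) at $y=0$, multiply by $|\tau|^{ac/\kappa}$ and let $\tau\to-\infty$. We use (14) and the limit

$$|\tau|^a\int_0^\infty\omega_{a,\tau}(z)\,(1+z/|\tau|)^{\kappa-c}\,dz\to\Gamma(a).$$

The result is

$$\Phi(c)=\frac{\Gamma(a-c)}{\sqrt{2\pi}}\,\Phi(c-\kappa). \tag{17}$$

By (11), the right-hand side of (15) obeys the same recursion.

### 3.3 Negative integers

For $c=-n$ we use Nagoya's polynomial solution [9], with real contours:

$$U(\tau,z)=\int_{(0,\infty)^n}I\,d\lambda,\qquad I=\prod_{i=1}^n(z+\lambda_i)\,\lambda_i^{a/\kappa-1}e^{-(\lambda_i+\tau)^2/2\kappa}\prod_{i<j}|\lambda_i-\lambda_j|^{2/\kappa}.$$

The equation it satisfies is easily checked. With $d_i=(z+\lambda_i)^{-1}$,

$$(\kappa\partial_\tau+L_{a,\tau}+nz)I=\Big(\sum_i(a-\tau\lambda_i-\lambda_i^2)d_i+z\sum_{i\ne j}d_id_j\Big)I=\kappa\sum_i\partial_{\lambda_i}(\lambda_id_iI).$$

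The last step uses $\lambda_id_i-\lambda_jd_j=z(\lambda_i-\lambda_j)d_id_j$. The right-hand side integrates to zero, so Itô's formula gives $U(\tau,\cdot)=P^{-n}_{\tau,T}U(T,\cdot)$.

The substitution $\lambda_i=\kappa x_i/T$ shows that $U(T,\cdot)/N_{-n}(T)\Rightarrow J_+$, with $J_+$ given below. By Lemma 2(i), $U=J_+G_{-n}$. The substitution $\lambda_i=|\tau|+\sqrt\kappa\,x_i$ shows that $U(\tau,0)\sim J_-|\tau|^{na/\kappa}$ as $\tau\to-\infty$. The two constants are

$$J_+=\kappa^{n(a+n-1)/\kappa}\int_{(0,\infty)^n}\prod_i x_i^{a/\kappa-1}e^{-x_i}\prod_{i<j}|x_i-x_j|^{2/\kappa}\,dx,$$

$$J_-=\kappa^{n/2+n(n-1)/2\kappa}\int_{\mathbb R^n}\prod_ie^{-x_i^2/2}\prod_{i<j}|x_i-x_j|^{2/\kappa}\,dx .$$

These integrals are the Laguerre and Gaussian cases of Selberg's integral [19]. Their values are $Q\prod_{j=0}^{n-1}\Gamma((a+j)/\kappa)$ and $Q\,(2\pi)^{n/2}$, where $Q=\prod_{j=1}^n\Gamma(1+j/\kappa)/\Gamma(1+1/\kappa)$. Hence, by (14) and (11),

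$$\Phi(-n)=\frac{J_-}{J_+}=\prod_{j=0}^{n-1}\frac{\sqrt{2\pi}\,\kappa^{1/2-(a+j)/\kappa}}{\Gamma((a+j)/\kappa)}=\frac{\Gamma_2(a+n)}{\Gamma_2(a)} .$$

Together with (17), this proves (15) at all points $c=-n+j\kappa<a$ with integers $n\ge1$ and $j\ge0$. For irrational $\kappa$ these points are dense in $(-\infty,a)$, and analyticity gives (15) throughout the half-plane. Continuity in $\kappa$ gives it for rational $\kappa$. Theorem 1 is proved. ∎

## 4. Exact results on the density and the last zero

Lemma 1 can be applied repeatedly, each application introducing one more integration variable. Define

$$\alpha_{-1}=0,\qquad\alpha_0=a,\qquad\alpha_{j+2}=\alpha_j+\kappa,\qquad k_j(x)={}_1F_1\big(\tfrac12-j\kappa;\tfrac32;-x\big).$$

The functions $k_j$ are positive, by (7), and $k_0(x)=\frac{\sqrt\pi}{2}\operatorname{erf}(\sqrt x)/\sqrt x$.

For fixed $\tau$, let $(\mathbf u_1,\dots,\mathbf u_n)$ and $(\mathbf v_1,\dots,\mathbf v_n)$ be random points of $(0,\infty)^n$ with densities proportional to

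$$\prod_{j=1}^n u_j^{\alpha_j-1}e^{\tau u_j-u_j^2/2}\ \prod_{j=1}^{n-1}e^{-u_ju_{j+1}} \tag{18}$$

and

$$\prod_{j=1}^n v_j^{1/2}e^{\tau v_j-v_j^2/2}\ \prod_{j=1}^{n-1}k_j(v_jv_{j+1}). \tag{19}$$

We call these two systems *chains*. Time enters them only as a parameter. A *terminal factor* is a non-negative function of the last variable by which (18) or (19) is multiplied before normalizing. The product must have a finite, non-zero integral.

**Lemma 4.** *For either chain, the law of the first variable converges as $n\to\infty$. With any terminal factor, its total variation distance from the limit is at most $Ce^{-\gamma n}$. The limit and the constants do not depend on the terminal factor.*

The proof is in Appendix 3. It follows that the limits

$$A_\tau(z)=\lim_{n\to\infty}\langle e^{-z\mathbf u_1}\rangle,\qquad B_\tau(z)=\lim_{n\to\infty}\langle k_0(z\mathbf v_1)\rangle$$

exist, with errors at most $Ce^{-\gamma n}$ uniformly in $z\ge0$.

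**Theorem 2.** *Let $a,\kappa>0$ and let $\mathbf Z$ be started in the distant past. The density of $\mathbf Z_\tau$ is proportional to*

$$z^{a-1}e^{\tau z-z^2/2}A_\tau(z). \tag{20}$$

*For the pitchfork, $a=\frac12$, the last value $\mathbf s$ of $\tau$ at which $\mathbf Z_\tau=0$ is almost surely finite, and*

$$\mathcal P[\mathbf s<\tau]=\exp\Big(-\int_\tau^\infty r(s)\,ds\Big),\qquad \frac1{r(\tau)}=2\kappa\int_0^\infty e^{\tau z-z^2/2}A_\tau(z)B_\tau(z)\,dz. \tag{21}$$

### 4.1 Density at a fixed time

Equation (10), with $(a,c)$ replaced by $(\alpha_j,\alpha_{j+1})$, reads

$$\Lambda^{\alpha_j}_{\tau_0}P^{\alpha_j,\alpha_{j-1}}_{\tau_0,\tau}=P^{\alpha_{j+1},\alpha_j}_{\tau_0,\tau}\Lambda^{\alpha_j}_\tau .$$

Hence, for bounded continuous $h$,

$$\Lambda^{\alpha_n}_{\tau_0}\cdots\Lambda^{\alpha_0}_{\tau_0}P^{a,0}_{\tau_0,\tau}h=P^{\alpha_{n+1},\alpha_n}_{\tau_0,\tau}\Lambda^{\alpha_n}_\tau\cdots\Lambda^{\alpha_0}_\tau h .$$

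Evaluate both sides at $0$ and divide by their common value for $h=1$. The left-hand side becomes $\langle h(\mathbf Z_\tau)\rangle$, for a process started at $\tau_0$ with a certain initial law. The right-hand side becomes

$$\frac{\int h(z)\,\omega_{a,\tau}(z)\,\langle e^{-z\mathbf u_1}\rangle\,dz}{\int\omega_{a,\tau}(z)\,\langle e^{-z\mathbf u_1}\rangle\,dz}.$$

Here the chain (18) carries a terminal factor with values in $(0,1]$, obtained by applying $P^{\alpha_{n+1},\alpha_n}_{\tau_0,\tau}$ to $y\mapsto e^{-yu_n}$ and evaluating at $0$.

Now let $\tau_0\to-\infty$ and $n\to\infty$. The left-hand side converges because the convergence following (6) is uniform over initial laws. The right-hand side converges by Lemma 4. This proves (20).

### 4.2 Memory of the initial condition

From here on, $d=1$. Let $m(\tau,z)$ be the probability that $\mathbf Z$ has no zero in $[\tau,\infty)$, given $\mathbf Z_\tau=z$.

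We have $L_{1/2,\tau}\sqrt z=\frac12(\tau-z)\sqrt z$. Consequently

$$\sqrt{\mathbf Z_T}\,\exp\Big(-\frac1{2\kappa}\int_\tau^T(s-\mathbf Z_s)\,ds\Big),$$

stopped at the first zero, is a martingale. By Girsanov's theorem, using it as a change of measure replaces $a=\frac12$ by $a=\frac32$.

For $a=\frac32$ we have $N_{1/2}(T)=e^{T^2/4\kappa}T^{-1/2}$. With $h_T(y)=\min(1,\sqrt{T/y})$, the change of measure gives

$$\Big\langle\min\big(1,\sqrt{\mathbf Z_T/T}\big)\,;\ \text{no zero in }[\tau,T]\Big\rangle=\sqrt z\,e^{-\tau^2/4\kappa}\,N_{1/2}(T)\,P^{3/2,1/2}_{\tau,T}h_T(z).$$

As $T\to\infty$, $\mathbf Z_T/T\to1$ in probability and $h_T\Rightarrow1$. Therefore

$$m(\tau,z)=\sqrt z\,e^{-\tau^2/4\kappa}\,G_{1/2}(\tau,z), \tag{22}$$

where $G$ is formed with $a=\frac32$.

By Lemma 2(ii) and the tightness of $\mathbf Z_\tau-\tau$, we have $\langle m(\tau,\mathbf Z_\tau)\rangle\to1$ as $\tau\to\infty$. So almost every path of $\mathbf X$ eventually keeps one sign. After a zero the two signs are equally likely, and so the mean of the final sign, given a positive initial value, is $m$. This reflection argument was used for the linearized equation in [1].

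Combining (22) with (14) and (15) proves the following.

**Theorem 3.** *Let $d=1$, fix $\kappa>0$, and start (1) from $x_0\neq0$ at $g=g_0<0$. As $\tau_0=g_0/\epsilon\to-\infty$, the probability of ending on the positive branch minus that of ending on the negative branch is asymptotic to*

$$\frac{\Gamma_2(1)}{\Gamma_2(3/2)}\;\frac{x_0}{\sqrt{|g_0|+x_0^2}}\;|\tau_0|^{\frac12-\frac3{4\kappa}}\;e^{-g_0^2/2\mu},$$

*uniformly in $x_0$.*

### 4.3 The last zero

Apply (16) $n$ times to the function $G_{1/2}$ in (22). The result is

$$\frac{G_{1/2}(\tau,z)}{G_{1/2}(\tau,0)}=\langle k_0(z\mathbf v_1)\rangle,$$

where the chain (19) carries the positive terminal factor $G_{1/2-n\kappa}(\tau,v_n)$. By Lemma 4,

$$m(\tau,z)=b(\tau)\sqrt z\,B_\tau(z) \tag{23}$$

for some $b(\tau)>0$.

Let $\mathbf Y=\mathbf X/\sqrt\epsilon$, so that $\mathbf Z=\mathbf Y^2$ and

$$d\mathbf Y_\tau=(2\kappa)^{-1}(\tau\mathbf Y_\tau-\mathbf Y_\tau^3)\,d\tau+(2\kappa)^{-1/2}\,d\mathbf W_\tau .$$

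We take the law of $\mathbf Y_\tau$ to be symmetric. Its density $p(\tau,y)$ is smooth, by parabolic regularity. So is the conditional mean of the final sign, $\tilde m(\tau,y)=b(\tau)\,y\,B_\tau(y^2)$, which solves the backward equation.

The process $\tilde m(\tau,\mathbf Y_\tau)$ is a bounded martingale. It is the product of $\mathbf Y_\tau$ and a smooth positive function of $(\tau,\mathbf Y_\tau)$. Tanaka's formula and the product rule give

$$d|\tilde m|=\operatorname{sign}(\mathbf Y_\tau)\,d\tilde m+b(\tau)\,d\mathbf L_\tau,$$

where $\mathbf L$ is the local time of $\mathbf Y$ at zero, and $d\langle\mathbf L_\tau\rangle=p(\tau,0)\,d\tau/2\kappa$.

Put $H(\tau)=\mathcal P[\mathbf s<\tau]=\langle|\tilde m(\tau,\mathbf Y_\tau)|\rangle$. Taking means,

$$H'(\tau)=\frac{b(\tau)\,p(\tau,0)}{2\kappa}.$$

On the other hand, (20) and (23) give

$$H(\tau)=b(\tau)\,p(\tau,0)\int_0^\infty e^{\tau z-z^2/2}A_\tau(z)B_\tau(z)\,dz .$$

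The unknown factors cancel in the ratio, leaving $H'/H=r$. Section 4.2 shows that $H(+\infty)=1$ and $H(-\infty)=0$. This proves (21) and completes the proof of Theorem 2. ∎

Since $m(\tau,\cdot)$ is bounded and continuous, (21) is also the limit as $\tau_0\to-\infty$ of the law of the last zero, for any initial condition.

If $\epsilon^2/\mu$ is an integer $n$, then $k_n=1$ and only the first $n$ variables of (19) are needed. For $\epsilon^2=\mu$, equations (16) and (22) reduce to

$$m(\tau,z)=\frac1{\sqrt{2\pi}}\int_0^\infty\operatorname{erf}(\sqrt{zv})\,e^{-(v-\tau)^2/2}\,dv .$$

As a formal check on (21), take $\kappa$ small and $\tau$ large, so that $A_\tau\simeq1$ and $\mathbf v_1\simeq\tau$. The rate per unit of $t$ becomes $(\sqrt2/\pi)\,g\,e^{-g^2/2\epsilon^2}$, which is the large-noise expression used in [1].

## 5. Conclusion

A linear sweep multiplies the equilibrium density of $|\mathbf X|^2$ by an exponential. Because of this, a duality of the frozen equation survives the sweep, with one parameter shifted by $\kappa=\mu/2\epsilon^2$. One such shift, together with the polynomial solutions, determines the asymptotic statistics of the delay and the memory of the initial condition. Infinitely many shifts give the density and the law of the last zero.

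The results concern the normal form with a linear sweep, at fixed $\kappa$. Those of Theorems 1 and 3 are asymptotic closed forms. Those of Theorem 2 hold at every time, but involve limits of integrals. They include the range $\epsilon\sim\sqrt\mu$, in which neither linearization nor Kramers' approximation applies.

## Appendices

### 1. The end of the sweep: proof of Lemma 2

Put $\xi=z-T$ and

$$\mathcal A=\kappa\partial_T+L_{a,T}-c\xi+\kappa q(c)/T .$$

Fix a starting point $(\tau,z)$ with $\tau$ large. For a function $\varphi$ of time and position, write

$$[\varphi]=\frac{N_c(T)}{N_c(\tau)}\,P^c_{\tau,T}\varphi(T,\cdot)(z).$$

By Itô's formula, $\kappa\,d[\varphi]/dT=[\mathcal A\varphi]$.

*An approximate solution.* In the variables $(T,\xi)$,

$$\mathcal A=\kappa\partial_T+T(\partial_\xi^2-\xi\partial_\xi)+\xi\partial_\xi^2+(a-\kappa-\xi^2)\partial_\xi-c\xi+\kappa q(c)/T. \tag{24}$$

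Let

$$\psi=1-\frac{c\xi}T+\frac{c(1+c)(\xi^2-1)}{2T^2}.$$

In $\mathcal A\psi$ the terms of order $1$ cancel. Those of order $1/T$ cancel by the definition of $q$. Thus $T^2\mathcal A\psi$ is a cubic polynomial in $\xi$ with bounded coefficients.

*A Lyapunov function.* Let $c$ be real. Choose $p$ with $\max(c,0)<p<a$, and put

$$V(T,z)=T^{2p}F_p(Tz)\cosh\xi .$$

By (8), for large $T$ we have $V\ge\delta e^{|\xi|/2}$, and $V$ is bounded when $\xi$ is bounded. For fixed $T$, $V\le Ce^z$.

The function $\eta(x)=-xF_p'(x)/F_p(x)$ equals $p+O(1/(1+x))$. The first calculation in the proof of Lemma 1, with $y=T$, gives

$$\frac{L_{a,T}F_p(Tz)}{F_p(Tz)}=z\,\eta(Tz)-pT=p\xi+O(1/T).$$

It follows that, uniformly in $z$,

$$\mathcal AV/V=(p-c)\xi-z(\xi\tanh\xi-1)+O(1).$$

For $\xi\le-3$ this is at most $-(p-c)|\xi|-z+O(1)$, and $|\xi|+z=T$. For $\xi\ge3$ it is at most $(p-c-T/2)\xi+O(1)$. For $|\xi|\le3$ it is $O(T)$. Hence, for large $T$,

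$$\mathcal AV\le-\delta TV+CT .$$

*Real $c$.* Polynomials in $\xi$ are bounded by multiples of $V$. Therefore

$$\Big|\frac{d[\psi]}{dT}\Big|\le\frac{C[V]}{T^2},\qquad\big|[1]-[\psi]\big|\le\frac{C[V]}T .$$

The second inequality and the bound on $\mathcal AV$ give, for $\tau$ large enough,

$$\kappa\frac{d[V]}{dT}\le-\tfrac12\delta T[V]+CT\big|[\psi]\big| .$$

Thus $[V]\le V(\tau,z)+C\sup|[\psi]|$, the supremum being over earlier times. Gronwall's inequality now gives

$$\big|[\psi]\big|+[V]\le CV(\tau,z)\qquad\text{for all }T\ge\tau, \tag{25}$$

with $C$ independent of $\tau$.

So $[\psi]$ and $[1]$ converge to a common limit, with error $O(V(\tau,z)/T)$. The limit is $1+O(V(\tau,z)/\tau)$, which is the asymptotic statement in (ii). If $h_T\Rightarrow J$, then $|[h_T]-J[1]|\le o(1)[V]$, which proves (i). Taking $c=0$ in (25) gives the tightness of $\mathbf Z_T-T$.

*Complex $c$.* Let $m_k=[\mathrm{He}_k(\xi)]$, where the Hermite polynomials satisfy $(\partial_\xi^2-\xi\partial_\xi)\mathrm{He}_k=-k\,\mathrm{He}_k$. Take moduli and use (25) for $\operatorname{Re}c$. This shows that

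$$m_k=O(e^zT^\beta)\qquad\text{for every }k, \tag{26}$$

for any $\beta\ge(\operatorname{Im}c)^2/\kappa$. Choose such a $\beta$ from $\frac12,\frac32,\dots$.

By (24), $\kappa m_k'+kTm_k$ is a combination of $m_0,\dots,m_{k+1}$ with bounded coefficients. So (26) implies $m_k=O(e^zT^{\beta-1})$ for $k\ge1$. It also implies

$$\frac{d[\psi]}{dT}=O(e^zT^{\beta-2}),\qquad m_0-[\psi]=O(e^zT^{\beta-1}). \tag{27}$$

If $\beta\ge\frac32$, then (26) therefore holds with $\beta-1$ in place of $\beta$. After finitely many steps $\beta=\frac12$, and (27) shows that $m_0=[1]$ converges, with error $O(e^zT^{-1/2})$.

Earlier starting times are handled by the Markov property and (4). In particular $G_c(\tau,\cdot)=P^c_{\tau,T}G_c(T,\cdot)$. For real $c$ and large $T$, the function $G_c(T,\cdot)$ is non-negative, and positive near $z=T$. Hence $G_c>0$ everywhere. ∎

### 2. The beginning of the sweep: proof of Lemma 3

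For $\tau<0$ put

$$\varphi=\log\Big(1+\frac z{|\tau|}\Big),\qquad w=\frac{z}{|\tau|(|\tau|+z)}\le\min\Big(\frac1{|\tau|},\frac z{\tau^2}\Big).$$

Direct calculation gives

$$(\kappa\partial_\tau+L_{a,\tau})\varphi=-z+\frac a{|\tau|}+O(w),\qquad z(\partial_z\varphi)^2\le w .$$

Start the process at $(\tau,z)$, with $\tau<-S<0$. By Itô's formula,

$$\frac1\kappa\int_\tau^{-S}\mathbf Z_s\,ds=\varphi(\tau,z)-\varphi(-S,\mathbf Z_{-S})+\frac a\kappa\log\frac{|\tau|}S+\mathbf R .$$

To describe the remainder, let $\mathbf I=\int_\tau^{-S}w(s,\mathbf Z_s)\,ds$. Then $\mathbf R$ is the sum of a term bounded by $C\mathbf I$ and a martingale whose quadratic variation is at most $C\mathbf I$. The Markov property gives

$$M_c(\tau,z)P^c_{\tau,0}h(z)=\big\langle e^{-c\mathbf R}h_S(\mathbf Z_{-S})\big\rangle,\qquad h_S(y)=M_c(-S,y)P^c_{-S,0}h(y). \tag{28}$$

From any starting point, $\langle\mathbf I\rangle\le C/S$. To see this, use $w\le1/S$ for the first unit of time and (5) afterwards. Khasminskii's lemma, which follows by expanding the exponential and using the Markov property, then gives $\langle e^{\lambda\mathbf I}\rangle\le(1-C\lambda/S)^{-1}$ for $0\le C\lambda<S$.

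A continuous martingale $\mathbf M$ started at zero satisfies $\langle e^{\lambda\mathbf M}\rangle\le\langle e^{2\lambda^2\mathbf Q}\rangle^{1/2}$, where $\mathbf Q$ is its quadratic variation. With the Cauchy–Schwarz inequality, these bounds show that $\langle\cosh\lambda\mathbf R\rangle\to1$ for every $\lambda$ as $S\to\infty$. Consequently

$$\langle|e^{-c\mathbf R}-1|^2\rangle\to0\qquad\text{as }S\to\infty, \tag{29}$$

uniformly in $\tau<-S$ and $z$.

First fix a large $S_0$. By (4), $|h_{S_0}(y)|\le Ce^{2y}$. Then (5), (28) and (29) bound $M_cP^c_{\tau,0}h$ uniformly for $\tau\le-S_0-1$. This is the first assertion.

That assertion also says that $|h_S|\le C$ for all $S\ge S_0+1$. So (28) differs from $\langle h_S(\mathbf Z_{-S})\rangle$ by an amount that is uniformly small for large $S$. For fixed $S$, this last mean converges as $\tau\to-\infty$ by (5) and (6). The convergence is uniform in $z$, and the limit does not depend on $z$.

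All the bounds are locally uniform in $(c,\kappa)$, and $h_S$ is jointly continuous in $(y,c,\kappa)$. The convergence is therefore locally uniform in the parameters. ∎

### 3. Convergence of the chains: proof of Lemma 4

Integrating out the extra variables of a longer chain produces a terminal factor. It is therefore enough to show that any two terminal factors, at length $n$, give laws for the first variable that are within $Ce^{-\gamma n}$ of each other. We confine the second half of the chain to a region where the density is uniformly log-concave, and show that correlations decay across that region.

*The kernels.* Take $j$ large, and put $b=j\kappa-\frac12>0$ and $\eta_j(x)=xk_j'(x)/k_j(x)$. We claim that

$$0\le\eta_j\le b,\qquad-1\le\eta_j'(x)\le\frac{j\kappa}{2x},\qquad e^{-x}\,\frac{\sinh2\sqrt{bx}}{2\sqrt{bx}}\le k_j(x)\le e^{2\sqrt{bx}}, \tag{30}$$

and that $f(s)=s\,k_j(s^2)$ is increasing and log-concave on $(0,\infty)$.

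The bounds on $\eta_j$ follow from the identities

$$k_j'=\tfrac23\,b\;{}_1F_1\big(1-b;\tfrac52;-x\big),\qquad bk_j-xk_j'=b\;{}_1F_1\big(1-b;\tfrac32;-x\big),$$

whose right-hand sides are positive by (7). In particular $f$ is increasing.

The lower bound on $k_j$ follows from (7) and $(b+\frac32)_i\ge b^i$. The differential equation in (7), with $k_j'\ge0$, gives $f''\le4bf$. Hence $f(s)\le\sinh(2\sqrt b\,s)/2\sqrt b$, which gives the upper bound.

Comparison of power series shows that $f(s)$ is a constant multiple of

$$\int_0^\infty w^{2j\kappa}e^{-(w-s)^2}\big(1-e^{-4ws}\big)\,dw .$$

The integrand is jointly log-concave in $(w,s)$, because $1-e^{-4r^2}$ is increasing and log-concave in $r>0$ and $\sqrt{ws}$ is concave. Marginals of log-concave functions are log-concave [20], so $f$ is log-concave. Equivalently, $(1+2\eta_j(x))/\sqrt x$ is non-increasing, which gives the upper bound on $\eta_j'$.

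Finally, $e^xk_j(x)$ is a power series with positive coefficients. Thus $\eta_j(x)+x$ is increasing, which gives the lower bound on $\eta_j'$.

*Confinement from above.* Write $z_j$ for either $u_j$ or $v_j$, and take $j<n$ large. By (18), or by (19) and (30), the conditional density of $z_j$ given the other variables is $z^{2\kappa j}e^{\tau z-z^2/2}$ times a non-increasing function. So $z_j$ is stochastically smaller than a variable with density proportional to $z^{2\kappa j}e^{\tau z-z^2/2}$. For a suitable $C_1$,

$$\mathcal P[\mathbf z_j>C_1\sqrt j]\le e^{-j}. \tag{31}$$

*Confinement from below.* This is needed only for (19). For large $j\le n-2$, consider the event that

$$v_j=s\sqrt j\ \text{ with }s\le\delta,\qquad v_{j+1}=s'\sqrt j\ \text{ with }s'\le2C_1 .$$

Shift both variables upwards by $\theta\sqrt j$, where $\theta\ge\delta$, and put $\rho=(s+\theta)(s'+\theta)\ge\theta^2$.

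The factors $v^{1/2}$ and the two outer kernels increase under the shift. The logarithm of the Gaussian factors decreases by at most $j\rho+O(\sqrt j)$. For the middle kernel we use (30). The logarithm of the density therefore increases by at least

$$j\big(2\sqrt{\kappa\rho}-2\rho-2\sqrt{2\kappa\delta C_1}\big)-O(\sqrt j).$$

Choose $\theta$ so small that $2\theta(2C_1+\theta)\le\kappa/4$. Then $\rho\le\kappa/4$, and so $2\sqrt{\kappa\rho}-2\rho\ge\theta\sqrt\kappa$. Next choose $\delta\le\theta$ with $2\sqrt{2\delta C_1}\le\theta/2$.

With these choices the shift multiplies the density by at least $e^{\gamma j}$. It preserves volume, so the event has probability at most $e^{-\gamma j}$. With (31), this gives

$$\mathcal P[\mathbf v_j<\delta\sqrt j]\le Ce^{-\gamma j}.$$

Let $l=\lfloor n/2\rfloor$. From now on we condition on the event that, for all $l\le j\le n-2$,

$$u_j\le C_1\sqrt j\quad\text{in (18)},\qquad\delta\sqrt j\le v_j\le C_1\sqrt j\quad\text{in (19)}.$$

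Its complement has probability at most $Ce^{-\gamma n}$, whatever the terminal factor.

*Convexity.* For these $j$ we choose coordinates $y_j$, ranging over intervals of length $O(\sqrt n)$, in which minus the logarithm of the density has two properties:

- its Hessian in $y_{l+1},\dots,y_{n-3}$ is at least $\lambda$ times the identity;
- its mixed derivatives in $y_j,y_{j+1}$ are bounded in modulus by $C_2$, for $l\le j\le n-3$.

The constants $\lambda,C_2>0$ do not depend on $n$.

For (19), take $y_j=v_j$. Each kernel has the form $f(\sqrt{vv'})/\sqrt{vv'}$, and $f(\sqrt{vv'})$ is jointly log-concave. What remains at each site is $v^{-1/2}e^{\tau v-v^2/2}$, which contributes $1-1/(2v^2)\ge\frac12$ to the Hessian. The mixed derivative is $-\eta_j'(v_jv_{j+1})$. It is bounded, by (30) and the confinement from below.

For (18), first take $s_j=\sqrt{u_j}$. The diagonal entries of the Hessian are

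$$6s_j^2+2s_{j-1}^2+2s_{j+1}^2+\frac{2\alpha_j-1}{s_j^2}-2\tau .$$

The off-diagonal entries are $4s_js_{j\pm1}\le2s_j^2+2s_{j\pm1}^2$. The matrix is thus diagonally dominant, with margin at least

$$2s_j^2+\frac{2\alpha_j-1}{s_j^2}-2\tau\ge2\sqrt{4\alpha_j-2}-2\tau\ge\lambda\sqrt n$$

for large $n$. The off-diagonal entries are $O(\sqrt n)$. So $y_j=n^{1/4}s_j$ has both properties.

*Decay of correlations.* Fix $y_l=y$ and $y_{n-2}=y'$. The variables between them form a Markov chain. Its law, and each of its conditional laws, satisfies the Brascamp–Lieb inequality $\operatorname{Var}\phi\le\lambda^{-1}\langle|\nabla\phi|^2\rangle$ [20].

Let $\phi$ be a bounded function of $y_j$, and let $\bar\phi$ be its conditional mean given $y_{j+1}$. The derivative $\bar\phi'$ is the conditional covariance of $\phi$ with the $y_{j+1}$-derivative of the logarithm of the kernel. That derivative is a $C_2$-Lipschitz function of $y_j$, so its conditional variance is at most $C_2^2/\lambda$. Hence

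$$\operatorname{Var}\bar\phi\le\lambda^{-1}\langle\bar\phi'^2\rangle\le\frac{C_2^2}{\lambda^2}\big\langle\operatorname{Var}(\phi\mid y_{j+1})\big\rangle=\frac{C_2^2}{\lambda^2}\big(\operatorname{Var}\phi-\operatorname{Var}\bar\phi\big).$$

Each step along the chain therefore multiplies the variance by at most $C_2^2/(C_2^2+\lambda^2)<1$.

Let $\mathcal Z(y,y')$ be the integral, over the intermediate variables, of all the factors that involve them. Then $\partial_y\partial_{y'}\log\mathcal Z$ is the covariance of a $C_2$-Lipschitz function of $y_{l+1}$ with one of $y_{n-3}$. By the preceding bound it is $O(e^{-\gamma n})$. Integrating over a rectangle of area $O(n)$, and reducing $\gamma$, we obtain

$$\mathcal Z(y,y')=\mathcal Z_1(y)\,\mathcal Z_2(y')\,\big(1+O(e^{-\gamma n})\big).$$

The conditioned law of the first $l$ variables is therefore independent of the terminal factor, up to a factor $1+O(e^{-\gamma n})$ in its density. Removing the conditioning changes it by at most $Ce^{-\gamma n}$ in total variation. ∎
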